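\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spn}{\operatorname{span}}

\title{\textbf{Galerkin approximations without numerical viscosity that preserve the decay rate of damped systems with unbounded feedback and compact resolvent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exponentially stable systems $\dot z=Az-BB^*z$, where $A$ is skew-adjoint with compact resolvent, $B$ may be unbounded and $(I-A)^{-1}B$ is compact. Uniformly stable approximations are usually obtained by adding numerical viscosity. We prove that every such system has convergent Galerkin approximations with no added dissipation whose decay constants tend to those of the system. The midpoint rule keeps the decay uniform under a CFL condition. The Galerkin spaces depend on the feedback. Under a Weyl-type bound on the resolvent they give the best order of approximation allowed by that bound, up to a logarithm. If the transfer function is compact, they can be enlarged so as to give also convergent and uniformly observable approximations of the undamped system.
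\end{abstract}

\section{Introduction}
Throughout, $X$ and $Y$ are real Hilbert spaces, $A:D(A)\to X$ is skew-adjoint with compact resolvent, and $B\in\mathfrak L(Y,D(A)')$. The object of this paper is the damped system
\begin{equation}\label{sys}
\dot z=Az-BB^*z,\quad t\ge0,\qquad z(0)=z_0\in X.
\end{equation}
For unbounded $B$, this equation requires $B^*$ to be defined on
\[
Z=\{z\in X:\ Az+Bu\in X\text{ for some }u\in Y\}=D(A)+(I-A)^{-1}BY .
\]
We therefore take as part of the data a linear extension of $B^*$ to $Z$ satisfying the power balance
\begin{equation}\label{power}
\ip{Az+Bu}{z}=\ip{u}{B^*z}\qquad\text{whenever }Az+Bu\in X.
\end{equation}
In the examples, \eqref{power} is Green's formula. The operator $G=A-BB^*$, with domain $\{z\in Z: Az-BB^*z\in X\}$, then generates a contraction semigroup $S(t)$. The energy $E(t)=\frac12\|z(t)\|^2$ of a classical solution obeys
\begin{equation}\label{diss}
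\dot E(t)=-\|B^*z(t)\|^2 .
\end{equation}
We suppose that, for some $\mu\ge1$ and $\nu>0$, all solutions of \eqref{sys} satisfy
\begin{equation}\label{decay}
E(t)\le\mu E(0)e^{-\nu t},\qquad t\ge0 .
\end{equation}

Standard discretizations lose \eqref{decay}, because they create high frequency waves which the feedback hardly sees. Ervedoza and Zuazua \cite{EZ} showed, for bounded $B$, that a numerical viscosity restores uniform decay. Balegh and Hajjej \cite{BH} studied the same viscous time discretization for unbounded $B$, under the hypothesis of Ammari and Tucsnak \cite{AT}:

\medskip\noindent
(H)\quad $H(\lambda)=B^*(\lambda I-A)^{-1}B$ is bounded on some line $\re\lambda=\beta>0$.

\medskip\noindent
We ask whether the viscosity is needed at all, and whether the constants in \eqref{decay} can be kept. We work under the following hypothesis:

\medskip\noindent
(K)\quad $(I-A)^{-1}B:Y\to X$ is compact.

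\medskip\noindent
It follows from (H), see Lemma \ref{lem:res}. It also holds whenever $\dim Y<\infty$, and for the Neumann boundary damping of waves in any dimension, which (H) does not cover \cite[Remark 3]{Tr}.

Without viscosity one has to discretize in space. Indeed, under (K) a midpoint step for \eqref{sys} is a compact perturbation of $-I$, so its powers have norm one if $\dim X=\infty$. Let then $F\subset Z$ be a finite dimensional space, with orthogonal projection $P_F$. For $z,\phi\in Z$ put
\[
a(z,\phi)=\ip{Az+Bu}{\phi}-\ip{u}{B^*\phi},\qquad\text{where }Az+Bu\in X .
\]
By polarization of \eqref{power}, this form is independent of $u$ and skew-symmetric. It equals $\ip{Az}{\phi}$ if $z\in D(A)$. Define $A_F$ on $F$ by $\ip{A_Fz}{\phi}=a(z,\phi)$, and let $B_F^*=B^*|_F$. The Galerkin approximation of \eqref{sys} is
\begin{equation}\label{gal}
\dot z=G_Fz,\qquad G_F=A_F-B_FB_F^*,\qquad z(0)\in F .
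\end{equation}
For $z\in F\cap D(G)$ one has simply $G_Fz=P_FGz$. The solutions of \eqref{gal} satisfy \eqref{diss} exactly. Likewise, for the midpoint scheme
\begin{equation}\label{mid}
\frac{z^{k+1}-z^k}{\Delta t}=G_F\Big(\frac{z^k+z^{k+1}}2\Big),\qquad z^0\in F,
\end{equation}
the energy $E^k=\frac12\|z^k\|^2$ is dissipated by the feedback alone:
\[
\frac{E^{k+1}-E^k}{\Delta t}=-\Big\|B^*\Big(\frac{z^k+z^{k+1}}2\Big)\Big\|^2 .
\]

The two obvious choices of $F$ both fail, already for a string. Spaces spanned by the first eigenvectors of $A$ need not give uniform decay, and $G$ may have no eigenvector at all (Section \ref{sec:string}). Our main result is that good spaces nevertheless exist.

\begin{teo}\label{thm:main}
Assume {\rm(K)} and \eqref{decay}. There are finite dimensional spaces $X_1\subset X_2\subset\dots\subset D(G)$ with dense union, and positive numbers $\nu_n\to\nu$, such that the following holds with $G_n=G_{X_n}$ and $P_n=P_{X_n}$.
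\begin{itemize}
\item[(i)] All solutions of \eqref{gal} in $X_n$ satisfy $E(t)\le\mu E(0)e^{-\nu_nt}$ for $t\ge0$.
\item[(ii)] The scheme has no spurious solutions, in the sense that
\[
\lim_{n\to\infty}\ \sup_{t\ge0}\ \big\|(e^{tG_n}-S(t))|_{X_n}\big\|=0 .
\]
In particular $e^{tG_n}P_nz_0\to S(t)z_0$ uniformly on $[0,\infty)$, for each $z_0\in X$.
\item[(iii)] Let $c_0>0$ and $0<\nu_0<\nu$. There is $\mu_0$ such that, for $n$ large and $\Delta t\,\|G_n\|\le c_0$, all solutions of \eqref{mid} in $X_n$ satisfy
\begin{equation}\label{ddecay}
E^k\le\mu_0E^0\exp\Big(-\frac{\nu_0\,k\Delta t}{1+c_0^2/4}\Big),\qquad k\in\mathbb N .
\end{equation}
\end{itemize}
\end{teo}

The second theorem shows that this costs almost nothing in accuracy or in the size of the time step. Let $s_1\ge s_2\ge\dots$ be the singular values of $R=(I-G)^{-1}$, and consider the Weyl-type bound

\medskip\noindent
(W)\quad $s_j\le\kappa j^{-1/d}$ for some $\kappa,d>0$ and all $j\ge1$.

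\begin{teo}\label{thm:quant}
Assume {\rm(K)}, {\rm(W)} and \eqref{decay}, and let $p\ge1$ be an integer. For every large $N$ there is a space $F_N\subset D(G)$ with $\dim F_N\le N$ on which the solutions of \eqref{gal} satisfy
\[
E(t)\le\mu E(0)\exp\big(-(\nu-2\sqrt\mu\,N^{-p/d})\,t\big),
\]
and such that
\begin{gather}
\sup_{t\ge0}\|S(t)z_0-e^{tG_{F_N}}P_{F_N}z_0\|\le C\Big(\frac{\log N}{N^{1/d}}\Big)^p\|(I-G)^pz_0\|,\qquad z_0\in D(G^p),\label{err}\\
\|G_{F_N}\|\le CN^{1/d}\log N .\label{inv}
\end{gather}
Here $C$ depends only on $\mu,\nu,\kappa,d,p$. Assertions {\rm(ii)} and {\rm(iii)} of Theorem \ref{thm:main} hold for these spaces. Conversely, for any space of dimension at most $N$, the factor in front of $\|(I-G)^pz_0\|$ in \eqref{err} is at least $(s_{N+1}/p)^p$.
\end{teo}

Thus \eqref{err} is optimal up to the logarithm when $s_j\asymp j^{-1/d}$. The two theorems concern the closed loop only. The third one gives approximations of the control system $(A,B)$ itself. Its hypothesis implies (K), and is equivalent to (K) if $\dim Y<\infty$ or if $H(1)$ is symmetric.

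\begin{teo}\label{thm:pair}
Assume \eqref{decay} and that $H(1)$ is compact. The spaces $X_n$ of Theorem \ref{thm:main} (or, under {\rm(W)}, those of Theorem \ref{thm:quant}) are contained in finite dimensional spaces $\hat X_n\subset Z$, with $\dim\hat X_n\le\dim X_n+\dim Y$, whose Galerkin operators $A_n,B_n$ and projections $\hat P_n$ have the following properties.
\begin{itemize}
\item[(i)] In operator norm,
\begin{gather*}
(I-A_n)^{-1}\hat P_n\to(I-A)^{-1},\qquad (I-A_n)^{-1}B_n\to(I-A)^{-1}B,\\
B_n^*(I-A_n)^{-1}B_n\to H(1).
\end{gather*}
\item[(ii)] The solutions of \eqref{gal} in $\hat X_n$ satisfy $E(t)\le\mu_nE(0)e^{-\nu_nt}$, where $\mu_n\to\mu$ and $\nu_n\to\nu$.
\item[(iii)] For $T>\nu^{-1}\log\mu$ there is $c>0$ such that, for $n$ large,
\[
c\|y_0\|^2\le\int_0^T\|B_n^*e^{tA_n}y_0\|^2\,dt,\qquad y_0\in\hat X_n .
\]
For each gain $g>0$, the systems $\dot z=(A_n-gB_nB_n^*)z$ are exponentially stable, uniformly for $n$ large.
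\end{itemize}
\end{teo}

The method does not go through observability inequalities. We construct spaces which are almost invariant under $G$. For Theorem \ref{thm:main} we prove that a generator with compact resolvent acquires a complete system of root vectors after an arbitrarily small Hilbert--Schmidt perturbation. For Theorem \ref{thm:quant} we nearly maximize a penalized determinant, and then use dissipativity to turn bounds on high powers into a direct and an inverse inequality. The spaces are not local, and the smallness of the perturbation plays no part in the scheme \eqref{gal}, which uses the original operators. Section \ref{sec:fe} shows that spaces of this kind can be extracted from finite element spaces.

The search for uniformly stable approximations of boundary damped waves goes back to Banks, Ito and Wang \cite{BIW}. Spectral filtering is studied in \cite{IZ}, and added dissipation in \cite{TZ,RTT,EZ,DIM}. Unbounded feedbacks are listed as an open problem in \cite{EZ,Tr}, and the preservation of the decay rate in \cite{EZ}. Uniformly stable or uniformly observable schemes without viscosity are known for particular equations and geometries \cite{BIW,CM,CMM,LG,Ay}, and for dampings which act everywhere \cite{EKL}. Approximation of the decay rate under spectral hypotheses is considered in \cite{AC}. We know of no earlier construction without viscosity for the whole class \eqref{sys}, even under (H).

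Several ideas used below have classical origins. Almost invariant finite dimensional subspaces of bounded operators are the subject of Halmos' theory of quasitriangularity \cite{Hal}, and Proposition \ref{prop:soft} is in the spirit of the Weyl--von Neumann theorem. That a tiny perturbation can tame a non-normal matrix is the theme of \cite{Da,BGKS}. Selecting a subspace through a determinant recalls the maximal volume principle \cite{GT}. The enlargement in Theorem \ref{thm:pair} is a form of the static correction used in structural dynamics.

Section 2 collects elementary facts. The almost invariant spaces are constructed in Section 3, and the three theorems are proved in Section 4. Applications are given in Section 5. The letters $C,c$ stand for positive constants independent of the discretization.

\section{Background and preliminaries}
Spaces and operators are complexified whenever complex numbers occur, and the inner product is then linear in its first argument. We write $(r\otimes x)z=\ip zx\,r$. The trace norm and the Hilbert--Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. For unbounded control operators we refer to \cite{TW}. Put $\Psi=(I-A)^{-1}B$.

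\begin{lem}\label{lem:res}
The operator $H(1)$ is bounded, its symmetric part is $\Psi^*\Psi$, and $G$ generates a contraction semigroup. For $f\in X$ and $u\in Y$, the equation $z-Az+BB^*z=f+Bu$ has the unique solution $z=Rf+\Phi u$ in $Z$, where
\begin{equation}\label{formulas}
\Phi=\Psi(I+H(1))^{-1},\qquad I-B^*\Phi=(I+H(1))^{-1},\qquad R=(I-A)^{-1}-\Psi B^*R,
\end{equation}
and $B^*R$ is bounded. Moreover {\rm(H)} implies {\rm(K)}, and {\rm(K)} implies that $R$ is compact.
\end{lem}

\begin{proof}
If $\re\lambda>0$ and $z=(\lambda I-A)^{-1}Bu$, then $Az+Bu=\lambda z$, so that \eqref{power} gives
\begin{equation}\label{reH}
\re\ip{H(\lambda)u}{u}=\re\lambda\,\|(\lambda I-A)^{-1}Bu\|^2 .
\end{equation}
Hence $H(1)-\Psi^*\Psi$ is skew-symmetric and everywhere defined, thus bounded, and $I+H(1)$ is invertible. The equation in the statement is equivalent to
\[
z=(I-A)^{-1}f+\Psi(u-y),\qquad (I+H(1))y=B^*(I-A)^{-1}f+H(1)u,
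\]
where $y=B^*z$. This gives existence, uniqueness and \eqref{formulas}. Since $\ip{Gz}z=-\|B^*z\|^2$, the operator $G$ is m-dissipative. Under (K), $R$ is compact by \eqref{formulas}.

Assume (H). By \eqref{reH}, the operators $((\beta+ij)I-A)^{-1}B$ are bounded uniformly in $j\in\mathbb Z$. If $\pi_j$ is the spectral projection of $-iA$ on $[j,j+1)$, it follows that $\|\pi_j\Psi\|\le C/(1+|j|)$. These bounds are square summable, and the $\pi_j$ have finite rank and orthogonal ranges. So $\Psi$ is compact.
\end{proof}

The \emph{defect} of a finite dimensional space $F\subset D(G)$ is
\[
\rho(F)=\|(I-P_F)G|_F\|,
\]
where $F$ carries the norm of $X$.

\begin{lem}\label{lem:shadow}
Assume \eqref{decay} and $\rho=\rho(F)\le\nu/(4\sqrt\mu)$. Then, for $t\ge0$,
\[
\|e^{tG_F}\|^2\le\mu e^{-(\nu-2\sqrt\mu\rho)t},\qquad \|(e^{tG_F}-S(t))|_F\|\le4\sqrt\mu\,\rho/\nu .
\]
\end{lem}

\begin{proof}
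A solution of \eqref{gal} satisfies $\dot z=Gz-(I-P_F)Gz$, hence
\begin{equation}\label{duh}
z(t)=S(t)z(0)-\int_0^tS(t-s)(I-P_F)Gz(s)\,ds .
\end{equation}
Since $\|S(t)\|\le\sqrt\mu e^{-\nu t/2}$, Gronwall's lemma gives the first bound. The integral in \eqref{duh} has norm at most $\rho\int_0^\infty\|z(s)\|\,ds$, which gives the second.
\end{proof}

\begin{lem}\label{lem:mid}
Suppose that $\|e^{tG_F}\|^2\le\mu_1e^{-\nu_1t}$, that $0<\nu_0<\nu_1$ and that $\Delta t\|G_F\|\le c_0$. Then the solutions of \eqref{mid} satisfy \eqref{ddecay} with $\mu_0=1+\mu_1\nu_0/(\nu_1-\nu_0)$.
\end{lem}

\begin{proof}
Consider the Hilbert norm
\[
|z|^2=\|z\|^2+\nu_0\int_0^\infty e^{\nu_0t}\|e^{tG_F}z\|^2dt,
\]
with inner product $(\cdot,\cdot)$. We have $\|z\|^2\le|z|^2\le\mu_0\|z\|^2$ and $|G_Fz|\le\|G_F\|\,|z|$. An integration by parts gives $2(G_Fz,z)\le-\nu_0|z|^2$. With $w=(z^k+z^{k+1})/2$ we obtain
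\begin{gather*}
|z^{k+1}|^2-|z^k|^2\le-\nu_0\Delta t\,|w|^2,\\
|z^{k+1}|^2+|z^k|^2=2|w|^2+\tfrac12(\Delta t)^2|G_Fw|^2\le(2+c_0^2/2)|w|^2 .
\end{gather*}
Hence $(1+b)|z^{k+1}|^2\le(1-b)|z^k|^2$ with $b=\nu_0\Delta t/(2+c_0^2/2)$. We conclude with $(1-b)/(1+b)\le e^{-2b}$.
\end{proof}

We shall also use an inequality of Landau--Kolmogorov type (compare \cite{Ka}), with a constant which is linear in the order, and a standard subordination estimate.

\begin{lem}\label{lem:LK}
Let $W$ be a bounded operator on a real Hilbert space with $\ip{Wz}z\ge0$ for all $z$. Then $\|Wz\|\le m\|W^mz\|^{1/m}$ for every unit vector $z$ and every integer $m\ge1$.
\end{lem}

\begin{proof}
For $b>0$ we have $\|(W+b)^{-1}\|\le1/b$, and $W_b=W(W+b)^{-1}$ is a contraction. Iterating the identity $W=WW_b+bW_b$ gives
\[
W=(W+b)^{1-m}W^m+b\,(W_b+\dots+W_b^{m-1}).
\]
So $\|Wz\|\le b^{1-m}\|W^mz\|+(m-1)b$. Let $b$ decrease to $\|W^mz\|^{1/m}$.
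\end{proof}

\begin{lem}\label{lem:sub}
Let $f(w)=\sum_{j\ge1}c_jw^j$ be holomorphic for $|w|<r_0$. If $f$ takes no real value of modulus at least $b$, then $|c_j|\le\frac43b\,(2/r_0)^j$.
\end{lem}

\begin{proof}
The function $\varphi(w)=2w/(1+w^2)$ maps the unit disc conformally onto $\mathbb C\setminus\{s\in\mathbb R:|s|\ge1\}$. Schwarz's lemma, applied to $\varphi^{-1}(f/b)$, gives $|f|\le4b/3$ on the circle $|w|=r_0/2$. Cauchy's inequalities finish the proof.
\end{proof}

\section{Almost invariant subspaces}
In this section $G$ is a semigroup generator with compact resolvent on a real Hilbert space $X$. Its particular form and its stability are not used. By a \emph{pair} we mean $(F,K)$, where $F\subset D(G)$ is finite dimensional, $K$ is a bounded operator of finite rank, and $(G+K)F\subset F$. For a pair, $\rho(F)\le\|K\|$.

\subsection{Completeness after a small perturbation}

\begin{prop}\label{prop:soft}
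For each $\eps>0$ there are an operator $K$ with $\|K\|_2\le\eps$ and finite dimensional spaces $X_1\subset X_2\subset\dots\subset D(G)$, with dense union, which are invariant under $G+K$. In particular $\rho(X_n)\le\eps$ and $\rho(X_n)\to0$.
\end{prop}

\begin{proof}
We first prove the following assertion.

\smallskip\noindent
$(*)$ \emph{Let $(F_0,0)$ be a pair, $x$ a unit vector and $\eps>0$. There is a pair $(F,K)$ with $F\supset F_0$, $K|_{F_0}=0$, $\|K\|_2\le\eps$ and $\|x-P_Fx\|\le\eps$.}

\smallskip
Call a pair $(F',K')$ a successor of the pair $(F,K)$ if $F'\supset F$ and
\[
K'=K+r\otimes(P_{F'}-P_F)x\qquad\text{for some $r\in X$ with }\|r\|\le\eps .
\]
Call $\|(P_{F'}-P_F)x\|$ its increment. Every pair is its own successor. Starting from $(F_0,0)$, choose for each $j$ a successor $(F_{j+1},K_{j+1})$ of $(F_j,K_j)$ whose increment is at least half the supremum of the possible increments.

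The vectors $y_j=(P_{F_{j+1}}-P_{F_j})x$ are orthogonal to each other and to $F_0$, and $\sum\|y_j\|^2\le1$. Therefore $K_j|_{F_0}=0$, $\|K_j\|_2\le\eps$, and $K_j$ converges in norm to an operator $K_\infty$. Also $x_j=x-P_{F_j}x$ converges to a vector $x_\infty$, and $\|y_j\|\to0$. It suffices to show that $x_\infty=0$.

Suppose not. Put $r=x_\infty/\|x_\infty\|$ and
\[
f_j(\lambda)=\ip{(\lambda I-G-K_j)^{-1}r}{x_j},\qquad j\in\mathbb N\cup\{\infty\}.
\]
The operator $G+K_\infty$ is a generator with compact resolvent. Thus $f_\infty$ is meromorphic in $\mathbb C$, and $\lambda f_\infty(\lambda)\to\|x_\infty\|$ as $\lambda\to+\infty$. So $f_\infty$ is not constant, and by Picard's theorem it omits at most two values. As the spectrum of $G+K_\infty$ is countable, there are $\theta\in(0,\eps]$ and $\lambda_\infty$ outside this spectrum such that $f_\infty(\lambda_\infty)=1/\theta$.

Near $\lambda_\infty$ the resolvents of $G+K_j$ converge uniformly in norm. By Hurwitz's theorem there are $\lambda_j\to\lambda_\infty$ with $f_j(\lambda_j)=1/\theta$ for large $j$. The vectors $v_j=(\lambda_jI-G-K_j)^{-1}r$ are bounded, and
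\[
\ip{v_j}{x_j}=1/\theta,\qquad (G+K_j+\theta\,r\otimes x_j)v_j=\lambda_jv_j .
\]
Since $x_j\perp F_j$, the real space $F'=F_j+\spn\{\re v_j,\im v_j\}$ is invariant under $G+K_j+\theta\,r\otimes x_j$. This remains true if $x_j$ is replaced by $P_{F'}x_j=(P_{F'}-P_{F_j})x$. We have found a successor of $(F_j,K_j)$ with increment
\[
\|P_{F'}x_j\|\ge\frac1{\theta\|v_j\|}\ge c>0 .
\]
Hence $\|y_j\|\ge c/2$ for large $j$, a contradiction. This proves $(*)$.

The space $X$ is separable, because the resolvent is compact with dense range. Take a sequence $x^{(n)}$ which lists infinitely often each element of a countable dense subset of the unit sphere, and let $X_0=\{0\}$. At step $n$, apply $(*)$ to the generator $G+K^{(1)}+\dots+K^{(n-1)}$, the space $X_{n-1}$, the vector $x^{(n)}$ and the number $2^{-n}\eps$. This gives $X_n$ and $K^{(n)}$. Put $K=\sum K^{(n)}$. As $K^{(l)}$ vanishes on $X_n$ for $l>n$, each $X_n$ is invariant under $G+K$. Their union is dense. Finally $\rho(X_n)\le\|(I-P_{X_n})K\|$, which tends to zero because $K$ is compact.
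\end{proof}

\subsection{Direct and inverse inequalities}
We now suppose that $G$ generates a contraction semigroup. The space $X$ may be finite dimensional. With $s_j$ the singular values of $R=(I-G)^{-1}$, let
\[
\mathcal N(s)=\sum_j\log_+(s\,s_j),\qquad s>0 .
\]
This sum is finite since $R$ is compact.

\begin{prop}\label{prop:hard}
Let $\Lambda\ge1$, $0<\delta\le1/4$ and $m=\big\lceil\log\big(32\Lambda(1+\mathcal N(6\Lambda))/\delta\big)\big\rceil$. There is a space $F\subset D(G)$ such that
\begin{gather*}
\dim F\le\mathcal N(6\Lambda),\qquad\rho(F)\le\delta,\qquad\|G|_F\|\le12m\Lambda,\\
\|(I-P_F)R^p\|\le(11m/\Lambda)^p+2^{p+1}\delta\qquad\text{for all integers }p\ge1 .
\end{gather*}
\end{prop}

\begin{proof}
Put $\mathcal N=\mathcal N(6\Lambda)$, $\eps=\delta/(1+\mathcal N)$ and $\eta=\eps/6$. Note that $\eta\le1/24$, $m\ge5$ and $32\Lambda/\eps\le e^m$.

\medskip\noindent
{\bf Choice of the space.} Consider pairs with $\|K\|_1\le1/2$, and write $T_K=I-G-K$. Then $\ip{T_Kz}z\ge\frac12\|z\|^2$, and the singular values of $T_K^{-1}=(I-RK)^{-1}R$ are at most $2s_j$. Define
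\[
J(F,K)=\dim F\,\log\Lambda-\log|\det(T_K|_F)|-\|K\|_1/\eps ,
\]
so that $J(\{0\},0)=0$. Since $T_K^{-1}F=F$, we have $|\det(T_K|_F)|^{-1}\le\prod_{j\le\dim F}2s_j$. Consequently
\begin{equation}\label{Jbound}
J(F,K)+\dim F+\|K\|_1/\eps\le\sum_{j\le\dim F}\log(2e\Lambda s_j)\le\mathcal N .
\end{equation}
We fix a pair with $J(F,K)\ge0$ and $J(F,K)>\sup J-1/6$. By \eqref{Jbound}, $\dim F\le\mathcal N$ and $\rho(F)\le\|K\|_1\le\delta$. Set $Q=I-P_F$ and
\[
U=T_K|_F,\qquad V=QT_K^{-1}|_{F^\perp}.
\]
Then $QT_K^{-1}=VQ$, the operator $V$ is compact, and both $U$ and $V$ satisfy the hypothesis of Lemma \ref{lem:LK}.

Below, $L=\theta\,r\otimes x$, where $r,x$ are real unit vectors and $\theta\in[-\eta,\eta]$. Thus $\|K+L\|_1\le1/2$, and replacing $K$ by $K+L$ changes the last term of $J$ by at most $1/6$.

\medskip\noindent
{\bf No high frequency can be removed.} Let $r,x\in F$. We claim that all eigenvalues of $U'=U-L|_F$ have modulus less than $2\Lambda$. First,
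\[
|\det U'|=|1-\theta\ip{U^{-1}r}x|\,|\det U|\le e^{2\eta}|\det U| .
\]
Suppose that $U'$ has an eigenvalue $\zeta$ with $|\zeta|\ge2\Lambda$. Let $F'$ be the orthogonal complement in $F$ of the real and imaginary parts of a corresponding eigenvector of the transpose of $U'$. This space is invariant under $U'$, it has codimension $q\in\{1,2\}$ in $F$, and $|\det(U'|_{F'})|=|\zeta|^{-q}|\det U'|$. Hence
\[
J(F',K+L)-J(F,K)\ge q\log2-2\eta-\tfrac16>\tfrac16 ,
\]
which contradicts the choice of $(F,K)$. The claim is proved.

By the case $\theta=0$, the function $f(w)=w\ip{(I-wU)^{-1}r}x$ is holomorphic for $|w|<1/(2\Lambda)$. If $f(w)=-1/\theta$ with $0<|\theta|\le\eta$, then $(I-wU)^{-1}r$ is an eigenvector of $U'$ with eigenvalue $1/w$, which is excluded. So $f$ takes no real value of modulus at least $1/\eta$. Apply Lemma \ref{lem:sub} to the coefficient of $w^{m+1}$ and take the supremum over $r,x$:
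\begin{equation}\label{Um}
\|U^m\|\le\frac4{3\eta}(4\Lambda)^{m+1}=\frac{32\Lambda}\eps(4\Lambda)^m\le(4e\Lambda)^m .
\end{equation}

\medskip\noindent
{\bf No low frequency can be added.} Let now $r,x\in F^\perp$ and $|\zeta|\le\Lambda/2$. We claim that there is no complex vector $u\in D(G)$ with
\begin{equation}\label{nolow}
Qu\ne0,\qquad Q(T_K-L-\zeta)u=0 .
\end{equation}
Otherwise $F'=F+\spn\{\re u,\im u\}$ would be invariant under $T_K-L$. This operator coincides with $U$ on $F$. The quotient $F'/F$ has dimension $q\in\{1,2\}$, and the eigenvalues induced on it belong to $\{\zeta,\bar\zeta\}$. We would get the contradiction
\[
J(F',K+L)-J(F,K)\ge q\log2-\tfrac16>\tfrac16 .
\]

For a nonzero complex vector $v\in F^\perp$, the vector $u=T_K^{-1}v$ is not in $F$, and
\[
Qu=Vv,\qquad Q(T_K-L-\zeta)u=(I-\zeta V)v-\theta\ip{Vv}x\,r .
\]
By the case $\theta=0$ of the claim, $I-\zeta V$ is injective, hence invertible. So $h(\zeta)=\ip{V(I-\zeta V)^{-1}r}x$ is holomorphic for $|\zeta|<\Lambda/2$. If $h(\zeta)=1/\theta$ with $0<|\theta|\le\eta$, then $v=(I-\zeta V)^{-1}r$ yields a solution of \eqref{nolow}, which is excluded. Since $h(0)$ is real and $|h(0)|\le2\le1/\eta$, the function $h-h(0)$ takes no real value of modulus at least $2/\eta$. Lemma \ref{lem:sub}, applied to the coefficient of $\zeta^{m-1}$, gives
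\begin{equation}\label{Vm}
\|V^m\|\le\frac8{3\eta}\Big(\frac4\Lambda\Big)^{m-1}=\frac{4\Lambda}\eps\Big(\frac4\Lambda\Big)^m\le\Big(\frac{4e}\Lambda\Big)^m .
\end{equation}

\medskip\noindent
{\bf Conclusion.} By Lemma \ref{lem:LK}, the bounds \eqref{Um} and \eqref{Vm} imply $\|U\|\le11m\Lambda$ and $\|V\|\le11m/\Lambda$. Thus $\|G|_F\|\le\|U\|+1+\delta\le12m\Lambda$. Next, $\|R\|\le1$, $\|T_K^{-1}\|\le2$ and $\|R-T_K^{-1}\|\le2\delta$, so that $\|R^p-T_K^{-p}\|\le2^{p+1}\delta$. Since $QT_K^{-p}=V^pQ$, the last inequality of the proposition follows.
\end{proof}

\begin{rem}
The proof contains a finite procedure. Start from $(\{0\},0)$, and remove a high frequency or add a low one, as above, for as long as this is possible. Each move raises $J$ by more than $1/6$. By \eqref{Jbound}, the procedure stops after at most $6\mathcal N(6\Lambda)$ moves, at a pair for which both claims hold. We make no assertion about its cost in floating point arithmetic.
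\end{rem}

\section{Proofs of the main theorems}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
By Lemma \ref{lem:res}, $G$ has compact resolvent. Take the spaces of Proposition \ref{prop:soft} with $\eps=\nu/(4\sqrt\mu)$. Lemma \ref{lem:shadow} gives (i), with $\nu_n=\nu-2\sqrt\mu\,\rho(X_n)$, and the first part of (ii). It also gives, for $F=X_n$,
\begin{equation}\label{basic}
\|S(t)z_0-e^{tG_F}P_Fz_0\|\le\|z_0-P_Fz_0\|+4\sqrt\mu\,\nu^{-1}\rho(F)\|z_0\|,\qquad t\ge0,
\end{equation}
which completes (ii). Assertion (iii) is Lemma \ref{lem:mid} with $\mu_1=\mu$ and $\nu_1=(\nu+\nu_0)/2$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:quant}.}
By (W),
\begin{equation}\label{count}
\mathcal N(s)\le\frac1d\int_0^\infty\log_+\frac{(\kappa s)^d}{x}\,dx=\frac{(\kappa s)^d}d .
\end{equation}
Apply Proposition \ref{prop:hard} with $\Lambda=(dN)^{1/d}/(6\kappa)$ and $\delta=N^{-p/d}$. Then $\mathcal N(6\Lambda)\le N$ and $m\le C\log N$. The space $F_N$ thus obtained satisfies \eqref{inv} and
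\[
\dim F_N\le N,\qquad\rho(F_N)\le N^{-p/d},\qquad\|(I-P_{F_N})R^p\|\le C(N^{-1/d}\log N)^p .
\]
In particular $P_{F_N}\to I$ strongly. Lemmas \ref{lem:shadow} and \ref{lem:mid} and inequality \eqref{basic} now give all the upper bounds.

For the converse, let $\dim F\le N$. The span of the first $N+1$ eigenvectors of $RR^*$ contains a unit vector $y\perp F$, and $\|R^*y\|\ge s_{N+1}$. By Lemma \ref{lem:LK} for $R^*$,
\[
\|(I-P_F)R^p\|\ge\|(R^*)^py\|\ge(s_{N+1}/p)^p .
\]
This bounds the error from below already at $t=0$. \qed

\begin{rem}
In both theorems the fully discrete solutions converge to those of \eqref{sys} on bounded time intervals, as $n\to\infty$ and $\Delta t\to0$. Indeed the midpoint step is a contraction, and the error of the trapezoidal rule gives $\|z^k-e^{k\Delta tG_n}z^0\|\le\frac1{12}k(\Delta t)^3\|G_n^3z^0\|$. For $z^0=(I-G_n)^{-3}P_nf$ we have $\|G_n^3z^0\|\le\|f\|$ and $z^0\to R^3f$. The vectors $R^3f$ are dense in $X$.
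\end{rem}

\noindent{\bf Proof of Theorem \ref{thm:pair}.}
By Lemma \ref{lem:res}, the operators $\Psi$, $R$, $\Phi$ and $B^*\Phi$ are compact. We only use that $\rho(X_n)\to0$ and $P_n\to I$ strongly. Write $F=X_n$, $P=P_n$, $Q=I-P$ and
\[
\eps=\max\{\rho(F),\,\|QR\|,\,\|Q\Phi\|,\,1/n\},\qquad\tau=\sqrt\eps .
\]
Then $\eps\to0$, and it is enough to treat large $n$. On $Z$ define
\[
b(z,\phi)=\ip z\phi-a(z,\phi)+\ip{B^*z}{B^*\phi},\qquad[z]^2=b(z,z)=\|z\|^2+\|B^*z\|^2 .
\]
The definitions of $a$, $R$ and $\Phi$ give
\begin{equation}\label{weak}
b(Rf+\Phi u,\phi)=\ip f\phi+\ip u{B^*\phi},\qquad\phi\in Z .
\end{equation}
In particular $[Rf]\le\|f\|$ and $[\Phi u]\le\|u\|$. For $v\in F$ we have $b(v,\phi)=\ip{(I-G)v}\phi$, whence
\begin{equation}\label{tri}
|b(v,q)|\le\eps\|v\|\,\|q\|,\qquad v\in F,\quad q\in Z\cap F^\perp .
\end{equation}

\medskip\noindent
{\bf The enlarged space.} The operator $D_1=B^*Q\Phi=B^*\Phi-B^*P\Phi$ is compact on $Y$. For $q=Q\Phi u$, \eqref{weak} gives
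\[
\|q\|^2+\|D_1u\|^2=\ip u{D_1u}-b(P\Phi u,q).
\]
By \eqref{tri}, $\big|\|D_1u\|^2-\ip u{D_1u}\big|\le2\eps^2\|u\|^2$. This means that
\[
\|(I-2D_1)^*(I-2D_1)-I\|\le8\eps^2 .
\]
So $I-2D_1$ is injective, and invertible by the Fredholm alternative. In its polar decomposition $O\,|I-2D_1|$, the factor $O$ is orthogonal and $|I-2D_1|-I$ is compact, of norm at most $8\eps^2$. Therefore $D_0=(I-O)/2$ is normal and compact, and $\|D_1-D_0\|\le4\eps^2$.

Let $Y'$ be the spectral subspace of $D_0^*D_0$ for $[\tau^2,\infty)$, and $Y''$ its orthogonal complement. The space $Y'$ is finite dimensional, and both are invariant under $D_0$. For $u'\in Y'$ and $u''\in Y''$ we get
\begin{equation}\label{split}
\|D_1u'\|\ge\tfrac\tau2\|u'\|,\qquad\|D_1u''\|\le2\tau\|u''\|,\qquad|\ip{D_1u'}{u''}|\le4\eps^2\|u'\|\,\|u''\| .
\end{equation}
We set $W=Q\Phi Y'$ and $\hat X_n=\hat F=F\oplus W=F+\Phi Y'$. By \eqref{split}, the added states are very strongly damped:
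\begin{equation}\label{fast}
\|w\|\le2\tau\|B^*w\|,\qquad w\in W .
\end{equation}

\medskip\noindent
{\bf Proof of (ii).} The operator $L=P_WG_{\hat F}P=P_WGP$ on $\hat F$ has norm at most $\eps$. Put $G^0=G_{\hat F}-L+L^*$. This operator has the same quadratic form as $G_{\hat F}$, so $e^{tG^0}$ is a contraction. It leaves $F$ invariant and equals $G_F$ there. The component $w$ in $W$ of a solution of $\dot z=G^0z$ therefore satisfies $\dot w=P_WG^0w$, and by \eqref{fast}
\[
\frac12\frac d{dt}\|w\|^2=-\|B^*w\|^2\le-\frac{\|w\|^2}{4\tau^2}.
\]
Hence $\|w(\tau)\|\le\sigma\|z(0)\|$ with $\sigma=e^{-1/(4\tau)}$. Let $M=\sqrt\mu$ and $\omega=\nu/2-M\eps$. Decomposing $z(\tau)$ along $F\oplus W$ and using Lemma \ref{lem:shadow}, we find
\[
\|e^{(t+\tau)G^0}\|\le Me^{-\omega t}+\sigma\|e^{tG^0}\|,\qquad t\ge0 .
\]
By induction on the intervals $[k\tau,(k+1)\tau]$,
\[
\|e^{tG^0}\|\le M'e^{-\omega t},\qquad M'=\frac{Me^{\omega\tau}}{1-\sigma e^{\omega\tau}} .
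\]
As $\|G_{\hat F}-G^0\|\le2\eps$, Gronwall's lemma gives $\|e^{tG_{\hat F}}\|\le M'e^{-(\omega-2M'\eps)t}$. Since $M'\to M$ and $\omega\to\nu/2$, this is (ii).

\medskip\noindent
{\bf Proof of (i).} Let $z=Rf+\Phi u$ with $\|f\|,\|u\|\le1$, and let $\hat z=(I-G_{\hat F})^{-1}(\hat P_nf+B_nu)$. By \eqref{weak}, $\hat z$ is the unique element of $\hat F$ such that
\begin{equation}\label{orth}
b(z-\hat z,\phi)=0\qquad\text{for all }\phi\in\hat F,
\end{equation}
and $[\hat z]\le2$. We claim that $[z-\hat z]^2\le C\tau$. Since $\Phi Y'\subset\hat F$, the component of $u$ in $Y'$ does not contribute to $z-\hat z$. So we may assume $u\in Y''$.

Write $\hat z=v+w$ with $v\in F$, $w=Q\Phi u'$ and $u'\in Y'$. Taking $\phi=w$ in \eqref{orth} and using \eqref{tri} and \eqref{split}, we obtain
\[
\frac\eps4\|u'\|^2\le[w]^2=\ip fw+\ip u{D_1u'}-b(v,w)\le7\eps\|u'\| .
\]
So $\|u'\|\le28$. Next let $q=Qz$, so that $\|q\|\le2\eps$. We have
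\[
[QRf]^2=\ip f{QRf}-b(PRf,QRf)\le2\eps,
\]
and thus $\|B^*q\|\le[QRf]+\|D_1u\|\le4\tau$. Finally $z-\hat z=Rf+\Phi(u-u')-(v-P\Phi u')$ and $z-\hat z-q\in\hat F$. By \eqref{orth}, \eqref{weak} and \eqref{tri},
\[
[z-\hat z]^2=b(z-\hat z,q)=\ip fq+\ip{u-u'}{B^*q}-b(v-P\Phi u',q)\le C\tau .
\]

The claim says that the discrete counterparts of $R$, $\Phi$, $B^*R$ and $B^*\Phi$ converge in norm to these operators. By \eqref{formulas},
\[
I+H(1)=(I-B^*\Phi)^{-1},\qquad\Psi=\Phi(I+H(1)),\qquad(I-A)^{-1}=R+\Psi B^*R .
\]
The same identities hold for $(A_n,B_n)$, and (i) follows.

\medskip\noindent
{\bf Proof of (iii).} We use a comparison in the manner of Haraux \cite{Har}. For $g\ge0$ let $z_g$ solve $\dot z_g=(A_n-gB_nB_n^*)z_g$ with $z_g(0)=y_0$, and put $o_g=B_n^*z_g$. Then
\[
\frac12\frac d{dt}\|z_1-z_g\|^2=-\ip{o_1-go_g}{o_1-o_g}.
\]
We integrate over $(0,T)$ and use the Cauchy--Schwarz inequality. With norms in $L^2(0,T;Y)$, this gives $(\|o_1\|-\|o_g\|)(\|o_1\|-g\|o_g\|)\le0$. By \eqref{diss} and (ii),
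\[
\max(1,g)^2\|o_g\|^2\ge\|o_1\|^2\ge\tfrac12(1-\mu_ne^{-\nu_nT})\|y_0\|^2\ge c\|y_0\|^2 .
\]
For $g=0$ this is the observability inequality. For $g>0$ we have $\|z_g(T)\|^2=\|y_0\|^2-2g\|o_g\|^2$. A fixed fraction of the energy is thus lost in each interval of length $T$, which gives uniform exponential decay. \qed

\begin{rem}
Lemma \ref{lem:mid} applies to the spaces $\hat X_n$ as well. We do not claim the bound \eqref{inv} for them.
\end{rem}

\section{Applications}

\subsection{Strings and beams with finitely many dampers}\label{sec:string}
If $\dim Y<\infty$, then $H(1)$ is compact and $R-(I-A)^{-1}$ has finite rank. So $s_j\asymp j^{-1}$ for a string and $s_j\asymp j^{-2}$ for an Euler--Bernoulli beam. The three theorems apply, with $d=1$ and $d=1/2$ respectively, to every such system which satisfies \eqref{decay}. This includes pointwise dampers of the kind considered in \cite[Sections 5.1 and 5.2]{BH}.

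The following example shows why a special construction is needed:
\[
u_{tt}=u_{xx}\quad\text{in }(0,1),\qquad u(0,t)=0,\qquad u_x(1,t)=-u_t(1,t).
\]
By d'Alembert's formula $S(2)=0$. Hence $G$ has no eigenvector.

The eigenvectors of $A$ do not help either. They form an orthonormal basis $(\phi_j)_{j\in\mathbb Z}$, with $A\phi_j=i\omega_j\phi_j$, $\omega_j=(j+\frac12)\pi$ and $B^*\phi_j=1$. Let $F$ be the real space corresponding to $-N-1\le j\le N$, and put
\[
\ell=\sum_{j=-N-1}^{N-1}\frac1{\omega_N-\omega_j},\qquad w=\phi_N-\frac1{\ell+i}\sum_{j=-N-1}^{N-1}\frac{\phi_j}{\omega_N-\omega_j}.
\]
Then $B^*w=i/(\ell+i)$ and $(i\omega_NI-G_F)w=i\phi_N/(\ell+i)$. Since $\|w\|\ge1$ and $\ell\ge\pi^{-1}\log N$, the resolvents of $G_F$ are not uniformly bounded on $i\mathbb R$. So the decay is not uniform in $N$.

The same example shows that the logarithms in \eqref{err} and \eqref{inv} cannot both be removed for spaces whose defect is a negative power of $N$. Let $F\subset D(G)$ have dimension $n\ge1$ and defect $\rho<1/2$. By \eqref{duh}, $\|e^{2G_F}\|\le2\rho$, so the eigenvalues of $G_F$ have real part at most $\frac12\log(2\rho)$. The symmetric part of $G_F$ has rank one, whence $\|G_F\|\ge|\operatorname{tr}G_F|\ge\frac n2\log\frac1{2\rho}$. As $\|(I-P_F)R\|\ge s_{n+1}\ge c/n$, we get
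\[
\|G_F\|\,\|(I-P_F)R\|\ge c\log\frac1{2\rho}.
\]

\subsection{Boundary stabilization of the wave equation}\label{sec:wave}
Let $\Omega$ be a bounded connected Lipschitz domain in any dimension. Its boundary is divided into two parts $\Gamma_0$ and $\Gamma_1$ of positive measure, and $\mathbf n$ is the outer normal. For $\alpha>0$ consider
\begin{equation}\label{wave}
u_{tt}=\Delta u\ \text{ in }\Omega,\qquad\partial_{\mathbf n}u=-\alpha u_t\ \text{ on }\Gamma_0,\qquad u=0\ \text{ on }\Gamma_1 .
\end{equation}
Let $\mathcal V=\{u\in H^1(\Omega):u|_{\Gamma_1}=0\}$, normed by $\|\nabla u\|_{L^2}$, and take $X=\mathcal V\times L^2(\Omega)$ and $Y=L^2(\Gamma_0)$. Denote by $\iota:\mathcal V\to L^2(\Omega)$ the embedding, and by $\gamma:\mathcal V\to Y$ the trace multiplied by $\sqrt\alpha$. Then $B^*(u,v)=\gamma v$, and \eqref{power} holds. With $M=\iota^*\iota+\gamma^*\gamma$, the weak formulation gives $H(1)=\gamma(I+\iota^*\iota)^{-1}\gamma^*$ and
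\begin{equation}\label{Rwave}
R(f_1,f_2)=\big(u,\iota(u-f_1)\big),\qquad u=(I+M)^{-1}(Mf_1+\iota^*f_2).
\end{equation}
Both $\iota$ and $\gamma$ factor through the embedding $H^1(\Omega)\subset H^{3/4}(\Omega)$, whose singular values decay like a negative power. So $H(1)$ is compact and (W) holds for some $d$.

The Dirichlet feedback of \cite[Section 5.3]{BH}, on a smooth domain, is treated in the same way. There $X=L^2(\Omega)\times H^{-1}(\Omega)$ and $B^*(u,v)=\mathcal D^*v$, where $\mathcal D:L^2(\Gamma_0)\to L^2(\Omega)$ is the harmonic extension. Both $\Psi$ and $H(1)$ factor through $\mathcal D$, which is bounded into $H^{1/2}(\Omega)$. By \eqref{formulas}, the same two conclusions hold. We have obtained:

\begin{teo}
For each of these two boundary feedbacks, Theorems \ref{thm:main}, \ref{thm:quant} (with some $d>0$) and \ref{thm:pair} apply whenever the energy of the continuous system decays exponentially.
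\end{teo}

No geometric condition is needed beyond those which give \eqref{decay}, for which see \cite{BLR}.

\subsection{Extraction from a finite element space}\label{sec:fe}
Proposition \ref{prop:hard} can be applied to the matrices of a given scheme, which need not itself be uniformly stable. Let $X_h\subset X$ be finite dimensional spaces, and let $G_h=A_h-B_hB_h^*$ act on $X_h$, with $A_h$ skew-symmetric. We assume that
\begin{equation}\label{cons}
\eta_h=\|(I-G_h)^{-1}P_{X_h}-R\|\to0\qquad\text{as }h\to0 .
\end{equation}
For \eqref{wave}, this holds for the standard scheme on any conforming finite element spaces $\mathcal V_h\subset\mathcal V$ whose orthogonal projections $p_h$ tend strongly to the identity. Indeed, the discrete resolvent is given by \eqref{Rwave} with $\iota p_h$ and $\gamma p_h$ in place of $\iota$ and $\gamma$, and these converge in norm by compactness.

\begin{teo}
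Assume {\rm(K)}, {\rm(W)}, \eqref{decay} and \eqref{cons}. Let $\Lambda_h\to\infty$ be such that $\eta_h(\Lambda_h\log\Lambda_h)^2\to0$. For small $h$ there are subspaces $F_h\subset X_h$, with $\dim F_h\le C\Lambda_h^d$, such that $L_h=P_{F_h}G_h|_{F_h}$ satisfies
\[
\|L_h\|\le C\Lambda_h\log\Lambda_h,\qquad\|e^{tL_h}\|^2\le\mu_he^{-\nu_ht},\qquad\mu_h\to\mu,\quad\nu_h\to\nu .
\]
For each $z_0\in X$, $e^{tL_h}P_{F_h}z_0\to S(t)z_0$ uniformly on $[0,\infty)$.
\end{teo}

\begin{proof}
The singular values of $(I-G_h)^{-1}$ are at most $s_j+\eta_h$. Once $6\Lambda_h\eta_h\le1/2$, we have $\log_+(6\Lambda_h(s_j+\eta_h))\le\log_+(12\Lambda_hs_j)$. By \eqref{count}, the function $\mathcal N$ associated with $G_h$ is then at most $C\Lambda_h^d$ at the point $6\Lambda_h$. Apply Proposition \ref{prop:hard} to $G_h$ with $\Lambda=\Lambda_h$ and $\delta=1/\Lambda_h$. We obtain $F_h$ of the stated dimension, with
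\[
\ell_h=\|(I-G_h)|_{F_h}\|\le C\Lambda_h\log\Lambda_h,\qquad\|(I-P_{F_h})R\|\le\eta_h+C\frac{\log\Lambda_h}{\Lambda_h}.
\]
This bounds $\|L_h\|$ and shows that $P_{F_h}\to I$ strongly. The map $I_h=R(I-G_h)|_{F_h}$ takes values in $D(G)$, and $\|I_h-I\|\le\eta_h\ell_h\to0$ on $F_h$. Moreover, on $F_h$,
\[
GI_h-I_hL_h=(I_h-I)(I-L_h)+(G_h-L_h),
\]
and this operator has norm at most $\eta_h\ell_h^2+1/\Lambda_h\to0$. Thus, if $\dot z=L_hz$, the function $y=I_hz$ satisfies $\|y-z\|\le o(1)\|z\|$ and $\|\dot y-Gy\|\le o(1)\|y\|$, uniformly in $z$. Duhamel's formula and Gronwall's lemma, used for $y$ as in Lemma \ref{lem:shadow}, give the decay and the convergence.
\end{proof}

The reduced scheme dissipates energy through $B_h^*$ only. By Lemma \ref{lem:mid}, its midpoint discretization is uniformly exponentially stable as long as $\Delta t\,\Lambda_h\log\Lambda_h$ stays bounded.

\end{document}
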